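\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\id}{\mathrm{id}}
\newcommand{\C}{\mathbb C}
\newcommand{\Mat}{\mathbb M}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fA}{\mathfrak A}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Cchi}{\chi_{\max}}
\newcommand{\dg}{\dagger}

\title{Strong additivity beyond phase covariance:\\
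acyclic channels, qubit inputs, and R\'enyi orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which features of a quantum channel make entangled codewords useless? Wu showed
that covariance under all diagonal unitaries is enough. We attach a bipartite
graph to a dilation of a finite-dimensional channel, and prove that the Holevo
information is additive with every partner channel whenever this graph is a
forest. Phase-covariant channels correspond to one particular tree with
one-dimensional output blocks. For all these acyclic channels, and for all
channels with a qubit input and any output dimension, the minimum output R\'enyi
entropy is strongly additive at every order $\alpha\ge1/2$. So is the sandwiched
R\'enyi Holevo information, for qubit-input channels and for
Hamiltonian-covariant channels whose resonance graph is a forest. This determines
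the strong converse exponent of these two classes. The main tool is a
Schatten-norm compression inequality on forests with operator coefficients. A
separate interpolation argument gives strong additivity for the Werner--Holevo
channel in every dimension at orders $1\le\alpha\le2$.
\end{abstract}

\tableofcontents

\section{Introduction}

A sender with $n$ uses of a quantum channel $\A$ may prepare each codeword as a
product of $n$ states, or may entangle the $n$ inputs. When does the second option
give a higher rate? The best rates in the two cases are the Holevo information and
the classical capacity~\cite{Holevo,SW},
\[
 \Cchi(\A)=\max_{\{p_x,\rho_x\}}\Big[S\Big(\sum_xp_x\A(\rho_x)\Big)
 -\sum_xp_xS(\A(\rho_x))\Big],\qquad
 \mathcal C(\A)=\lim_{n\to\infty}\frac{\Cchi(\A^{\otimes n})}{n}.
\]
They can differ~\cite{Hastings}, even for channels on five
qubits~\cite{Fang5,CLW}. They agree if $\Cchi$ is \emph{strongly additive} at
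$\A$, which means that $\Cchi(\A\otimes\M)=\Cchi(\A)+\Cchi(\M)$ for every channel
$\M$.

Strong additivity has long been known for entanglement-breaking, unital qubit and
depolarizing channels~\cite{Shor,KingUnital,KingDepol}. In 2026 it was proved for
(generalized) amplitude damping~\cite{Tang,FangGAD,OpenAI} and for all
qubit-to-qubit channels~\cite{Kitamura,Wu}. Wu~\cite{Wu} proved it for
phase-covariant channels in every dimension, and asked about other symmetries, in
particular covariance under a Hamiltonian. Goel~\cite{Goel} and Adesso and
Fang~\cite{AF} then treated a qubit output or environment. Zhen and Wang~\cite{ZW}
treated a qubit input, as well as channels whose outputs on pure states have rank
at most two.

Less is known for R\'enyi entropies. King~\cite{KingConj} proposed a norm
inequality for qubit channels, which Audenaert~\cite{AudNotes} formulated for a
qubit input and any output dimension. Zhen and Wang prove its derivative at order
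one. Results at other orders include qubit-to-qubit channels at $\alpha=2$ and
$\alpha\ge4$~\cite{KK} and generalized amplitude damping~\cite{FangGAD}. There are
also recent manuscripts on qubit channels~\cite{WuRenyi} and on Schur-weighted
Schatten compression~\cite{Pullagurla}, both cited in~\cite{ZW}, and work of Vuong
on norm compression, cited in~\cite{Das}. We have not seen these three works and
claim no priority for the cases they treat.

We prove a \emph{block inequality on forests} (Theorem~\ref{thm:forest}). It holds
for every Schatten norm and allows arbitrary operator coefficients. Wu's entropy
inequality is its derivative for one tree with vector coefficients. We obtain the
following additivity results.
\begin{itemize}
\item Every \emph{acyclic} channel has strongly additive Holevo information, and
strongly additive minimum output R\'enyi entropy for all $\alpha\ge1/2$
(Theorem~\ref{thm:main}). This class contains the phase-covariant channels, even
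with an arbitrary invariant quantum system added to the output.
\item The class also contains every Hamiltonian-covariant channel whose resonance
graph is a forest. For these channels the sandwiched R\'enyi Holevo information is
strongly additive for all $\alpha\ge1/2$ (Theorem~\ref{thm:main}). At large orders
a single cycle can destroy this.
\item The inequality of King and Audenaert holds at all orders $\alpha>1$, and in
reverse for $1/2\le\alpha<1$. Hence both R\'enyi quantities are strongly additive
for every qubit-input channel and every $\alpha\ge1/2$ (Theorem~\ref{thm:qubit}).
\item The Werner--Holevo channel is strongly additive in every dimension for
$1\le\alpha\le2$ (Theorem~\ref{thm:WH}).
\end{itemize}

One central idea is borrowed. Adesso and Fang~\cite{AF} couple two copies of a
near-optimizer and integrate the second variation over their relative scale. They,
and Zhen and Wang~\cite{ZW}, apply this to the entropy on particular graphs with
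one cycle. Lemma~\ref{lem:two-copy} is a Schatten-norm version of this idea. We
combine it with polar decompositions, a swap operator and duality.

\section{Norm criteria for strong additivity}

All channels act between finite-dimensional systems, and logarithms are to base
two. We write $|X|=(X^\dg X)^{1/2}$ and $\|X\|_q=(\Tr|X|^q)^{1/q}$, and set
$S(X)=-\Tr X\log X$ for every $X\ge0$.

Given an orthonormal basis $\{\ket j\}$ of $A$, a completely positive map
$\Phi:A\to B$ has a \emph{factorization}
\begin{equation}\label{eq:fact}
 \Phi(\ket j\bra k)=K_jK_k^\dg,\qquad K_j:E\to B .
\end{equation}
For example, take $E=A\otimes B$ and $K_j=(\bra j\otimes I)J^{1/2}$, where
$J=\sum_{j,k}\ket j\bra k\otimes\Phi(\ket j\bra k)$. With $K(x)=\sum_jx_jK_j$ we
have $\Phi(\ket x\bra x)=K(x)K(x)^\dg$.

Let $\nu_\alpha(\Phi)$ be the maximum of $\|\Phi(\rho)\|_\alpha$ over states if
$\alpha>1$, and the minimum if $\alpha<1$. A pure state attains it, by convexity
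or concavity. For a channel $\A$ and $\alpha\in[\frac12,\infty)\setminus\{1\}$, the
minimum output R\'enyi entropy and the sandwiched R\'enyi Holevo information are
\begin{equation}\label{eq:defs}
 S^{\min}_\alpha(\A)=\frac{\alpha}{1-\alpha}\log\nu_\alpha(\A),\qquad
 \chi_\alpha(\A)=\inf_{\sigma>0}\frac{\alpha}{\alpha-1}\log\nu_\alpha(\A_\sigma).
\end{equation}
Here $\sigma$ is a state and
$\A_\sigma(\rho)=\sigma^{\frac{1-\alpha}{2\alpha}}\A(\rho)\sigma^{\frac{1-\alpha}{2\alpha}}$.
Thus $\chi_\alpha(\A)=\inf_\sigma\max_\rho\widetilde D_\alpha(\A(\rho)\|\sigma)$,
with $\widetilde D_\alpha$ the sandwiched R\'enyi divergence. At $\alpha=1$ we use
the relative entropy $D$, and then $\chi_1=\Cchi$~\cite{SWopt}. We define
$S^{\min}_1$ and $S^{\min}_\infty$ by continuity. Three standard facts are needed.
\begin{enumerate}
\item[(F1)] $\chi_\alpha\to\chi_1$ as $\alpha\downarrow1$~\cite{WWY}.
\item[(F2)] $\chi_\alpha(\A\otimes\M)\ge\chi_\alpha(\A)+\chi_\alpha(\M)$. Indeed,
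$\chi_\alpha$ is the supremum of the sandwiched mutual information over input
ensembles~\cite{MO}, and that quantity is additive on product
ensembles~\cite{HT}.
\item[(F3)] $\widetilde D_\alpha$ is quasi-convex in $\sigma$~\cite{FL}. By
averaging, the infimum for a covariant channel can be restricted to states
invariant under the output representation.
\end{enumerate}

Say that $\Phi$ satisfies the \emph{basis bound} at order $\alpha$ if some
factorization obeys
\begin{equation}\label{eq:basis}
 \Big\|\sum_jK_j\otimes Y_j\Big\|_{2\alpha}^2\le
 \nu_\alpha(\Phi)\sum_j\|Y_j\|_{2\alpha}^2
 \qquad(\text{with $\ge$ if }\alpha<1)
\end{equation}
for all matrices $Y_j$ of a common size. For a qubit input and $\alpha>1$, this is
the inequality considered in~\cite{KingConj,AudNotes}.

\begin{lemma}\label{lem:criterion}
Let $\alpha\in[\frac12,\infty)\setminus\{1\}$. If a channel $\A$ satisfies the
basis bound, then $S^{\min}_\alpha$ is strongly additive at $\A$. If the infimum
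in~\eqref{eq:defs} can be restricted to states $\sigma$ for which $\A_\sigma$
satisfies the basis bound, then $\chi_\alpha$ is strongly additive at $\A$.
\end{lemma}

\begin{proof}
Let $\Phi$ satisfy~\eqref{eq:basis}, and let $\Psi$ be completely positive with
factorization $L$. For a unit vector $\ket\psi=\sum_j\ket j\otimes\ket{y_j}$,
\begin{equation}\label{eq:output}
 (\Phi\otimes\Psi)(\ket\psi\bra\psi)=TT^\dg,\qquad T=\sum_jK_j\otimes L(y_j).
\end{equation}
If $\alpha>1$, then $\|L(y_j)\|_{2\alpha}^2\le\nu_\alpha(\Psi)\|y_j\|^2$, so
$\|TT^\dg\|_\alpha\le\nu_\alpha(\Phi)\nu_\alpha(\Psi)$. Both inequalities reverse
if $\alpha<1$. Product inputs attain the bound, so
$\nu_\alpha(\Phi\otimes\Psi)=\nu_\alpha(\Phi)\nu_\alpha(\Psi)$. This proves the
first claim. For the second, use
$(\A\otimes\M)_{\sigma\otimes\sigma'}=\A_\sigma\otimes\M_{\sigma'}$ and (F2).
\end{proof}

\section{A block inequality on forests}

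Let $B=\bigoplus_vB_v$ and $E=\bigoplus_wE_w$. Consider a finite bipartite graph
with left vertices $v$ and right vertices $w$. Each edge $e=vw$ carries an
operator $K_e:E_w\to B_v$, regarded as an operator from $E$ to $B$. Two parallel
edges count as a cycle.

\begin{theorem}[Block inequality on forests]\label{thm:forest}
Suppose that the graph is a forest. Let $Y_e$ be matrices of a common size, and
put $T=\sum_eK_e\otimes Y_e$. Then
\begin{equation}\label{eq:forest}
 \|T\|_q\le\Big\|\sum_e\|Y_e\|_q\,K_e\Big\|_q\qquad(2\le q\le\infty),
\end{equation}
and the reverse inequality holds for $1\le q\le2$. Moreover, with $y_e=\|Y_e\|_2$
and $T_0=\sum_ey_eK_e$,
\begin{equation}\label{eq:entropy}
 S(TT^\dg)\ge S(T_0T_0^\dg)+\sum_{e:\,y_e>0}\|K_e\|_2^2\,y_e^2\,
 S\big(Y_eY_e^\dg/y_e^2\big).
\end{equation}
\end{theorem}

To recover \cite[Theorem~3.1]{Wu}, write the positive matrices there as
$c_{ij}=c_ic_j^\dg$, with row vectors $c_i$, and $H_{ij}=Y_iY_j^\dg$. Join a
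central right vertex to each left vertex $i$ by an edge with data $(c_i,Y_i)$.
Attach to $i$ one more edge, ending in a leaf, with data $(1,W_i^{1/2})$. Then
$TT^\dg=(c_{ij}H_{ij})+\bigoplus_iW_i$, and \eqref{eq:entropy} is Wu's inequality.
Blocks of unequal sizes are padded with zeros. The proof below does not use that
inequality.

We work with an exponent $1<r<2$ and reach $q>2$ by duality. Let
$V=\bigoplus_{v,w}V_{vw}$ be a finite-dimensional vector space. For
$Z\in V\otimes\Mat_n$ and families $a=(a_v)$, $b=(b_w)$ in $\Mat_n$, let $aZb$ be
the element with components $a_vZ_{vw}b_w$. A \emph{block map} is a linear map
$T$ from $V$ to block matrices that sends each $V_{vw}$ into the $(v,w)$ block.
The block sizes may depend on $T$ and may be zero. Writing $T(Z)$ for
$(T\otimes\id)(Z)$, we have
\[
 T(aZb)=a\,T(Z)\,b ,
\]
where $a$ acts as $I\otimes a_v$ on block row $v$, and similarly for $b$.

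Let $X=\sum_is_i\ket{\xi_i}\bra{\eta_i}$ be a singular value decomposition with
all $s_i>0$, and let $U=\sum_i\ket{\xi_i}\bra{\eta_i}$. With
$a_{ij}=\bra{\xi_i}a\ket{\xi_j}$ and $b_{ij}=\bra{\eta_i}b\ket{\eta_j}$, define
\begin{equation}\label{eq:D}
 \D_X(a,b)=\sum_{i,j}s_is_j^{r-1}|a_{ij}-b_{ij}|^2
 =\big\||X^\dg|^{1/2}(aU-Ub)|X|^{(r-1)/2}\big\|_2^2 .
\end{equation}
Expanding the square gives $\D_X=\mathcal L_X(a)+\mathcal R_X(b)-2\Gamma_X(a,b)$,
where
\begin{gather*}
 \mathcal L_X(a)=\sum_{i,j}s_is_j^{r-1}|a_{ij}|^2,\qquad
 \mathcal R_X(b)=\sum_{i,j}s_is_j^{r-1}|b_{ij}|^2,\\
 \Gamma_X(a,b)=\re\Tr\big[(U|X|^{r-1})^\dg\,a^\dg Xb\big].
\end{gather*}
The next lemma controls $\Gamma$ by a first variation, and $\mathcal L$ and
$\mathcal R$ by second variations.

\begin{lemma}\label{lem:two-copy}
Let $F(Z)=\sum_kc_k\|T_k(Z)\|_r^r$ be a finite or absolutely convergent countable
sum, with block maps $T_k$ and real $c_k$. Suppose that $F\ge0$ on
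$V\otimes\Mat_n$ for every $n$. Let $Z$ run through a sequence, of arbitrary
sizes, along which $F(Z)\to0$ and $\sum_k|c_k|\|T_k(Z)\|_r^r\le M<\infty$. Then,
for all sequences of contractions $a_v,b_w$ of matching sizes,
\[
 \limsup\ \sum_kc_k\,\D_{T_k(Z)}(a,b)\le0 .
\]
\end{lemma}

\begin{proof}
\emph{First variation.} The function $\|X\|_r^r$ is convex and differentiable,
with gradient $rU|X|^{r-1}$. McCarthy's inequality~\cite{McCarthy} states that
$\|X+H\|_r^r+\|X-H\|_r^r\le2\|X\|_r^r+2\|H\|_r^r$. So the first-order Taylor
remainder at $X$ in the direction $H$ lies between $0$ and $2\|H\|_r^r$. For
$\varepsilon>0$ it follows that
\[
 0\le F(Z+\varepsilon a^\dg Zb)\le F(Z)
 +r\varepsilon\sum_kc_k\Gamma_{T_k(Z)}(a,b)+2\varepsilon^rM .
\]
Pass to the limit along the sequence, divide by $\varepsilon$, and let
$\varepsilon\to0$. This gives
\begin{equation}\label{eq:first}
 \liminf\ \sum_kc_k\Gamma_{T_k(Z)}(a,b)\ge0 .
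\end{equation}

\emph{Second variation.} For $t>0$ and a matrix $X$, put
\[
 \hat X=\begin{pmatrix}X&0\\0&tX\end{pmatrix},\qquad
 \hat a=\begin{pmatrix}0&a\\a^\dg&0\end{pmatrix},\qquad
 g(\varepsilon)=\big\|(1+\varepsilon\hat a)^{1/2}\hat X\big\|_r^r
 =\Tr(P+\varepsilon H)^{r/2},
\]
where $P=\hat X^\dg\hat X$ and $H=\hat X^\dg\hat a\hat X$. Since $H$ is block
off-diagonal, $g'(0)=0$. The divided-difference formula for the second derivative
gives $g''(0)=-rQ_X(t)$, where
\[
 Q_X(t)=\sum_{i,j}|a_{ij}|^2h(s_i,ts_j),\qquad
 h(x,y)=\frac{x^2y^r-x^ry^2}{x^2-y^2},
\]
and $h$ is extended continuously to $x=y$. We have $0\le h(x,y)\le\min(x,y)^r$.
Every row sum and column sum of $(|a_{ij}|^2)$ is at most one, so
\begin{equation}\label{eq:Qbound}
 0\le Q_X(t)\le\min(1,t^r)\,\|X\|_r^r .
\end{equation}

We need a remainder bound that does not depend on the dimension. On the support
of $P$,
\[
 -g''(\varepsilon)=\frac{r\sin(\pi r/2)}{2\pi}\int_0^\infty y^{r/2-1}
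 \Tr\big[\big(H(P+\varepsilon H+y)^{-1}\big)^2\big]\,dy .
\]
Since $-P\le H\le P$, for $0\le\varepsilon<1$ the resolvent lies between
$(1+\varepsilon)^{-1}(P+y)^{-1}$ and $(1-\varepsilon)^{-1}(P+y)^{-1}$. Also
$\Tr(HRHR)$ is monotone in $R\ge0$. Hence $-g''(\varepsilon)$ lies between
$(1+\varepsilon)^{-2}rQ_X(t)$ and $(1-\varepsilon)^{-2}rQ_X(t)$. For
$0<\varepsilon\le\frac12$ we obtain
\[
 g(\varepsilon)=(1+t^r)\|X\|_r^r-\tfrac r2\varepsilon^2Q_X(t)
 +O\big(\varepsilon^3\|X\|_r^r\big)
\]
with an absolute constant.

Apply this to each $T_k(Z)$. The element $(1+\varepsilon\hat a)^{1/2}(Z\oplus tZ)$
belongs to $V\otimes\Mat_{2n}$, so
\[
 0\le(1+t^r)F(Z)-\tfrac r2\varepsilon^2\sum_kc_kQ_{T_k(Z)}(t)+O(\varepsilon^3M).
\]
As before, $\limsup\sum_kc_kQ_{T_k(Z)}(t)\le0$ for every $t>0$.

\emph{Integration over the scale.} By homogeneity of $h$,
\[
 \int_0^\infty h(x,ty)\,t^{-r}dt=\gamma\,xy^{r-1},\qquad
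 \gamma=\int_0^\infty h(1,t)\,t^{-r}dt\in(0,\infty).
\]
The last integral converges because $r>1$. Thus
$\int_0^\infty Q_X(t)t^{-r}dt=\gamma\mathcal L_X(a)$. By~\eqref{eq:Qbound}, the
reverse Fatou lemma applies with the dominating function $M\min(1,t^{-r})$. It
gives $\limsup\sum_kc_k\mathcal L_{T_k(Z)}(a)\le0$. Multiplying on the right by
$(1+\varepsilon\hat b)^{1/2}$ gives the same bound for $\mathcal R$. Together
with~\eqref{eq:first}, these two bounds prove the lemma.
\end{proof}

The following form of the theorem covers both ranges of $q$ at once.

\begin{proposition}\label{prop:forest}
Let $1<r<2$, and let $V=\bigoplus_{v,w}V_{vw}$, where each $V_{vw}$ is a space of
operators from $E_w$ to $B_v$. For each edge $e=vw$ of a forest, let $\varphi_e$
be a linear functional on $V$ that depends only on the component in $V_{vw}$.
Write $Z_e=(\varphi_e\otimes\id)(Z)$. Then for every $Z^\circ\in V\otimes\Mat_n$
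there is $z\in V$ with
\[
 \|z\|_r\le\|Z^\circ\|_r,\qquad \varphi_e(z)=\|Z^\circ_e\|_r\quad\text{for all }e.
\]
\end{proposition}

\begin{proof}
If $Z^\circ_e=0$, replace $V_{vw}$ by its intersection with $\ker\varphi_e$ and
delete $e$. So we may assume that $\mu_e:=\|Z^\circ_e\|_r^r>0$ for all $e$. For a
left vertex $x$, let $R_x(Z)$ be the block row $(Z_e)_{e\ni x}$. For a right
vertex $x$, let it be the corresponding block column. The maps $R_x$, the
$\varphi_e$ and the inclusion of $V$ are block maps. Fix $\delta>0$ and put
\[
 N(Z)=\|Z\|_r^r+\delta\sum_x\|R_x(Z)\|_r^r,\qquad
 \phi(\mu')=\inf\{N(Z):\|Z_e\|_r^r=\mu'_e\text{ for all }e\},
\]
where the infimum runs over all sizes. The function $\phi$ is finite on the
nonnegative orthant and positively homogeneous. Direct sums show that it is
subadditive. At the interior point $\mu$ it therefore has a supporting linear
functional $\lambda$. Then
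\[
 F(Z)=N(Z)-\sum_e\lambda_e\|Z_e\|_r^r
\]
is nonnegative in all sizes. There is a sequence of elements $Z$ with
$\|Z_e\|_r^r=\mu_e$ and $N(Z)\to\phi(\mu)$, and along it $F(Z)\to0$.

Replacing $Z$ by $aZb$, with unitary $a_v$ and $b_w$, changes none of these norms.
Root each tree and move outward, using the polar decomposition to choose the
unitary at each new vertex. Since there are no cycles, we can arrange that
\[
 Z_e\ge0\quad\text{for every edge }e .
\]

\emph{Adjacent blocks become proportional.} Fix a vertex $x$ that is not isolated,
and put
\[
 \kappa=\|R_x(Z)\|_r,\qquad
 \tau=\kappa^{-1}\Big(\sum_{e\ni x}Z_e^2\Big)^{1/2},\qquad
 \zeta_e=\Tr Z_e\tau^{r-1}\ge0 .
\]
Then $\|\tau\|_r=1$, and $\kappa$ is bounded above and away from zero. Tensoring
with $\tau$ preserves every term of $F$. Apply Lemma~\ref{lem:two-copy} to the
sequence $Z\otimes\tau$, with every $a_v$ and $b_w$ equal to the swap $\Sigma$ on
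$\C^n\otimes\C^n$. Since $Z_e\otimes\tau\ge0$, we have
$\D_{Z_e\otimes\tau}(\Sigma,\Sigma)=0$. All other terms of $F$ have positive
coefficients. Hence
\[
 \D_X(\Sigma,\Sigma)\to0\qquad\text{for }X=R_x(Z)\otimes\tau .
\]
Suppose that $x$ is a left vertex. Then $|X^\dg|=\kappa\,\tau\otimes\tau$ commutes
with $\Sigma$, so $\mathcal L_X(\Sigma)=\kappa^r$. Taking negative powers on
supports, we have $U|X|^{r-1}=|X^\dg|^{r-2}X$, and therefore
\[
 \Gamma_X(\Sigma,\Sigma)=\kappa^{r-2}\sum_{e\ni x}
 \Tr\big[(Z_e\tau^{r-2}\otimes\tau^{r-1})(\tau\otimes Z_e)\big]
 =\kappa^{r-2}\sum_{e\ni x}\zeta_e^2 .
\]
Cauchy--Schwarz in~\eqref{eq:D} gives
$|\mathcal L_X-\Gamma_X|^2\le\mathcal L_X\D_X\to0$. For a right vertex we have
$|X|=\kappa\,\tau\otimes\tau$ and $U|X|^{r-1}=X|X|^{r-2}$. The same computation
then applies with $\mathcal R_X$ in place of $\mathcal L_X$. In both cases
\[
 \sum_{e\ni x}\big\|(Z_e-\zeta_e\tau)\tau^{r/2-1}\big\|_2^2
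 =\kappa^2-\sum_{e\ni x}\zeta_e^2\longrightarrow0 .
\]
Since $\|\tau^{1-r/2}\|_{2r/(2-r)}=1$, H\"older's inequality gives
$\|Z_e-\zeta_e\tau\|_r\to0$. In particular $\zeta_e\to\mu_e^{1/r}$. So for any two
edges at $x$, the normalized blocks $\mu_e^{-1/r}Z_e$ differ by $o(1)$ in
$r$-norm.

\emph{Compression.} For each connected component $c$ that has an edge, let
$\tau_c$ be one of its normalized blocks. Then
$\|Z_e-\mu_e^{1/r}\tau_c\|_r\to0$ for every edge $e$ of $c$. Let $Z_c$ be the
submatrix of $Z$ with rows and columns in $c$, and set
\[
 z_c=\Tr_{\C^n}\big[Z_c(I\otimes\tau_c^{r-1})\big],\qquad z=\sum_cz_c\in V .
\]
With $r'=r/(r-1)$, we have $\|y\otimes\tau_c^{r-1}\|_{r'}=\|y\|_{r'}$ for every
matrix $y$. By duality, $\|z_c\|_r\le\|Z_c\|_r$. Pinching is contractive, so
$\|z\|_r^r\le\sum_c\|Z_c\|_r^r\le N(Z)$. Also
$\varphi_e(z)=\Tr Z_e\tau_c^{r-1}\to\mu_e^{1/r}$. A limit point of the sequence
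$z$ has $\varphi_e(z)=\mu_e^{1/r}$ for all $e$, and
$\|z\|_r^r\le\phi(\mu)\le N(Z^\circ)$. Let $\delta\to0$ and take a limit point
once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
We may assume that the $Y_e$ are square and that no $K_e$ vanishes. For $1<q<2$,
apply Proposition~\ref{prop:forest} to $Z^\circ=T$, with $r=q$,
$V=\operatorname{span}\{K_e\}$ and $\varphi_e(K_f)=\delta_{ef}$. The resulting $z$
is $\sum_e\|Y_e\|_qK_e$.

For $2<q<\infty$, let $r=q/(q-1)$, let $V$ consist of all operators from $E$ to
$B$, and let $\varphi_e(z)=\Tr K_e^\dg z$. Choose $Z^\circ$ with
$\|Z^\circ\|_r=1$ and $\Tr T^\dg Z^\circ=\|T\|_q$. The proposition gives $z$ with
$\|z\|_r\le1$ and
\[
 \|T\|_q=\sum_e\Tr Y_e^\dg Z^\circ_e\le\sum_e\|Y_e\|_q\,\varphi_e(z)
 =\Tr\Big(\sum_e\|Y_e\|_qK_e\Big)^{\!\dg}z\le\Big\|\sum_e\|Y_e\|_qK_e\Big\|_q .
\]
The cases $q=1,2,\infty$ follow by continuity.

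Finally, let $\alpha>1$, $T_\alpha=\sum_e\|Y_e\|_{2\alpha}K_e$ and
$\rho_\alpha=T_\alpha T_\alpha^\dg$. Distinct edges occupy distinct blocks,
so~\eqref{eq:forest} gives
\[
 \Tr(TT^\dg)^\alpha-\Tr TT^\dg\le\big(\Tr\rho_\alpha^\alpha-\Tr\rho_\alpha\big)
 +\sum_e\|K_e\|_2^2\big(\|Y_eY_e^\dg\|_\alpha-y_e^2\big).
\]
Divide by $(\alpha-1)\ln2$ and let $\alpha\downarrow1$. Since
$(x^\alpha-x)/(\alpha-1)\to x\ln x$ uniformly on compact subsets of $[0,\infty)$,
we obtain~\eqref{eq:entropy}.
\end{proof}

\section{Strong additivity for all acyclic channels}

Take a factorization~\eqref{eq:fact} and orthogonal decompositions
$B=\bigoplus_vB_v$ and $E=\bigoplus_wE_w$. The \emph{transition graph} has an edge
$e$ from $v$ to $w$, with label $j(e)=j$, whenever the $(v,w)$ block $K_e$ of
$K_j$ is nonzero. Thus $K_j=\sum_{j(e)=j}K_e$. A completely positive map is
\emph{acyclic} if some choice of input basis, factorization and decompositions
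makes this graph a forest.

Covariance supplies a natural choice. Suppose that
\begin{equation}\label{eq:cov}
 \A(e^{itH_A}\rho\,e^{-itH_A})=e^{itH_B}\A(\rho)e^{-itH_B}\qquad(t\in\mathbb R).
\end{equation}
Fix an eigenbasis $H_A\ket j=\epsilon_j\ket j$, and let $\Pi_v$ be the
eigenprojection of $H_B$ with eigenvalue $v$. The \emph{resonance graph} has the
output energies as left vertices and the energy losses as right vertices. Each
pair $(j,v)$ with $\Tr\Pi_v\A(\ket j\bra j)>0$ contributes one edge, from $v$ to
$\epsilon_j-v$.

\begin{lemma}\label{lem:resonance}
Under~\eqref{eq:cov}, the resonance graph is, up to isolated vertices, a
transition graph of $\A$ in which the $B_v$ are the eigenspaces of $H_B$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cov}, the Choi matrix $J$ commutes with
$\Omega=H_A\otimes I-I\otimes H_B$. So $K_j=(\bra j\otimes I)J^{1/2}$ satisfies
$\Pi_vK_j\Omega=(\epsilon_j-v)\Pi_vK_j$. Also
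$\|\Pi_vK_j\|_2^2=\Tr\Pi_v\A(\ket j\bra j)$. Take the $E_w$ to be the eigenspaces
of $\Omega$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\A$ be an acyclic channel and let $\M$ be any channel.
\begin{enumerate}
\item[(a)] $\Cchi(\A\otimes\M)=\Cchi(\A)+\Cchi(\M)$. In particular,
$\mathcal C(\A)=\Cchi(\A)$.
\item[(b)] $S^{\min}_\alpha(\A\otimes\M)=S^{\min}_\alpha(\A)+S^{\min}_\alpha(\M)$
for $\frac12\le\alpha\le\infty$.
\item[(c)] If $\A$ satisfies~\eqref{eq:cov} and its resonance graph is a forest,
then $\chi_\alpha(\A\otimes\M)=\chi_\alpha(\A)+\chi_\alpha(\M)$ for
$\frac12\le\alpha<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On a forest, the equations
$\beta_v(\theta)\gamma_w(\theta)=e^{i\theta_{j(e)}}$, one for each edge $e=vw$,
have a solution in characters of the torus of phases $\theta=(\theta_j)$. To find
it, put the trivial character at a root of each tree and move outward. Hence $\A$
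is covariant, with the diagonal unitaries at the input and
$\bigoplus_v\beta_v(\theta)I_{B_v}$ at the output. By (F3), it suffices to consider
invariant $\sigma>0$. For such $\sigma$ the operator $\A^*(\log\sigma)$ is
diagonal, where $\A^*$ is the adjoint map.

Write a pure input as $\ket\psi=\sum_jx_j\ket j\otimes\ket{y_j}$, with $x_j\ge0$
and unit vectors $y_j$. Let $\omega$ be its output, $\rho_x=\ket x\bra x$ and
$\tau_j=\ket{y_j}\bra{y_j}$. Let $L$ be a factorization of $\M$, and
apply~\eqref{eq:entropy} with $Y_e=x_{j(e)}L(y_{j(e)})$. Since
$\sum_{j(e)=j}\|K_e\|_2^2=1$, formula~\eqref{eq:output} gives
\[
 S(\omega)\ge S(\A(\rho_x))+\sum_jx_j^2S(\M(\tau_j)).
\]
The first marginal of $\psi$ has the same diagonal as $\rho_x$, and the second is
$\sum_jx_j^2\tau_j$. For every state $\sigma'>0$ it follows that
\[
 D(\omega\|\sigma\otimes\sigma')\le D(\A(\rho_x)\|\sigma)
 +\sum_jx_j^2D(\M(\tau_j)\|\sigma').
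\]
Maximize over $\psi$, minimize over $\sigma$ and $\sigma'$, and use (F2). This
last step is the output-center argument of \cite[Proposition~2.2]{Wu}.

(b) Let $\Phi$ be any acyclic completely positive map. Apply
Theorem~\ref{thm:forest} with $Y_e=Y_{j(e)}$, and put $x_j=\|Y_j\|_{2\alpha}$. For
$\alpha>1$,
\[
 \Big\|\sum_jK_j\otimes Y_j\Big\|_{2\alpha}^2\le\|K(x)\|_{2\alpha}^2
 \le\nu_\alpha(\Phi)\sum_jx_j^2 ,
\]
and both inequalities reverse for $\frac12\le\alpha<1$. This is the basis bound,
so Lemma~\ref{lem:criterion} applies. The orders $1$ and $\infty$ follow by
continuity.

(c) By (F3) we may take $\sigma$ to commute with $H_B$. Multiplying the $K_j$ on
the left by a power of $\sigma$ then preserves the graph of
Lemma~\ref{lem:resonance}. So $\A_\sigma$ is acyclic, and
Lemma~\ref{lem:criterion} applies again. The order $1$ is part (a).
\end{proof}

Here are three families covered by the theorem.

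\emph{Phase covariance with a side output.} Let $\A:\Mat_d\to\Mat_d\otimes\Mat_k$
satisfy $\A(U\rho U^\dg)=(U\otimes I)\A(\rho)(U\otimes I)^\dg$ for all diagonal
unitaries $U$. Take $\epsilon_j=2^j$ and $H_B=H_A\otimes I$. The nonzero
differences $2^j-2^i$ are distinct, so every right vertex other than $0$ is a
leaf. The resonance graph is a forest, and (a)--(c) all hold. The case $k=1$ of
(a) is \cite[Theorem~4.2]{Wu}. For $k>1$, different levels may jump to the same
level and leave noncommuting states in the side output. This is where operator
coefficients are needed. The family includes the quantum switch~\cite{ESC} of any
number of phase-covariant channels, with the control delivered to the receiver.
Indeed, their Kraus operators can be chosen to be eigenvectors of conjugation by
every $U$, and the eigenvalue of a product does not depend on the order of its
factors.

\emph{Transposed coherences.} Consider a channel
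$\A(\rho)=\sum_{i,j}p_{ij}\rho_{jj}\ket i\bra i+\sum_{i\ne j}c_{ij}\rho_{ji}\ket i\bra j$
for which the pairs $\{i,j\}$ with $c_{ij}\ne0$ form a forest. Its Choi matrix is
a direct sum of $1\times1$ blocks and of one $2\times2$ block for each such pair.
Take these blocks as the $E_w$. The transition graph is the subdivided forest with
leaves attached, so (a) and (b) hold.

\emph{Complementary channels.} Passing to a complement replaces $K_j$ by its
transpose, which exchanges the two sides of the graph. So (a) and (b) hold for the
complement of every acyclic channel.

\section{Strong additivity for all qubit-input channels}

A general qubit-input channel has two parallel edges, so its graph has a cycle.
The appropriate inequality compares matrices with all complex scalars.

\begin{theorem}\label{thm:two}
Let $K_0,K_1$ be matrices of a common size, let $\lambda_0,\lambda_1>0$, and let
$2<q<\infty$. If
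\begin{equation}\label{eq:two}
 \|K_0\otimes Y_0+K_1\otimes Y_1\|_q^q\le\lambda_0\|Y_0\|_q^q+\lambda_1\|Y_1\|_q^q
\end{equation}
holds for all complex numbers $Y_0,Y_1$, then it holds for all matrices $Y_0,Y_1$
of a common size. For $1<q<2$, the same is true of the reverse inequality.
\end{theorem}

The case $K_0=I_2$, $K_1=\operatorname{diag}(1,-1)$ gives Hanner's inequality for
Schatten classes, which is due to Hein\"avaara~\cite{Heinavaara}. As before, one
proposition covers both ranges of $q$.

\begin{proposition}\label{prop:two}
Let $1<r<2$. Let $V$ be a space of matrices, with linear functionals
$\varphi_0,\varphi_1$ such that $|\varphi_0(z)|^r+|\varphi_1(z)|^r\le\|z\|_r^r$
for all $z\in V$. Then $Z_i=(\varphi_i\otimes\id)(Z)$ satisfy
$\|Z_0\|_r^r+\|Z_1\|_r^r\le\|Z\|_r^r$ for all $n$ and all $Z\in V\otimes\Mat_n$.
\end{proposition}

We pass to an exact minimizer by Raynaud's theorem~\cite{Raynaud}, in the
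following form. For a free ultrafilter on $\mathbb N$, there is a von Neumann
algebra $\fM$ that contains the ultrapower of $B(\ell_2)$ as a weak$^*$ dense
$C^*$-subalgebra. For every $0<p<\infty$, the ultrapower of the Schatten class
$S_p$ is isometric to the Haagerup space $L_p(\fM)$. These identifications respect
adjoints, products, positivity, powers of positive elements, and multiplication
by bounded sequences. They also respect finite matrices, as one sees by applying
the theorem to $B(\C^k\otimes\ell_2)$ and taking corners.

From the theory of $L_p(\fM)$~\cite{PX} we use the polar decomposition, H\"older's
inequality, duality, and the norm continuity of $X\mapsto|X|$. We also use that
$a_iX\to aX$ and $Xa_i\to Xa$ in norm when a bounded net $a_i$ converges
$*$-strongly to $a$.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Suppose that the conclusion fails. For $t>0$, let $R_t$ be the row $(Z_0\ \ tZ_1)$
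and let $R'_t$ be the column with the same entries. Put
\[
 N(Z)=\|Z\|_r^r+\delta\sum_{k\in\mathbb Z}8^{-|k|}
 \big(\|R_{2^k}\|_r^r+\|R'_{2^k}\|_r^r\big).
\]
Let $\lambda$ be the infimum of $N(Z)$, over all sizes, subject to
$\|Z_0\|_r^r+\|Z_1\|_r^r=1$. For small $\delta>0$ we have $\lambda<1$. Apply
Lemma~\ref{lem:two-copy}, with one left and one right vertex, to
$F=N-\lambda(\|Z_0\|_r^r+\|Z_1\|_r^r)$ and a minimizing sequence. In the
ultrapower we obtain $Z\in V\otimes L_r(\fM)$ with
\begin{equation}\label{eq:bad}
 \|Z\|_r^r\le\lambda<1,\qquad\|Z_0\|_r^r+\|Z_1\|_r^r=1,
\end{equation}
and, for $t=2^k$,
\begin{equation}\label{eq:ultra}
 \delta\,8^{-|k|}\big(\D_{R_t}(a,b)+\D_{R'_t}(a,b)\big)
 \le\lambda\big(\D_{Z_0}(a,b)+\D_{Z_1}(a,b)\big).
\end{equation}
Here $\D$ is defined by the second expression in~\eqref{eq:D}. The inequality
holds first for $a,b$ in the ultrapower of $B(\ell_2)$, and then for all
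$a,b\in\fM$ by Kaplansky's density theorem. We will decompose $Z$ into almost
scalar pieces and contradict~\eqref{eq:bad}.

Let $Z_i=u_i|Z_i|$ be the polar decompositions. Put $e_i=u_iu_i^\dg$,
$f_i=u_i^\dg u_i$, $e=e_0\vee e_1$ and $f=f_0\vee f_1$. Write the polar
decompositions of the rows and columns as
\[
 R_t=\tau_t\,\big(C_0(t)\ \ C_1(t)\big),\qquad
 R'_t=\binom{D_0(t)}{D_1(t)}\sigma_t,
\]
where $\tau_t=|R_t^\dg|$ and $\sigma_t=|R'_t|$. Then
$\sum_iC_i(t)C_i(t)^\dg=e$ and $\sum_iD_i(t)^\dg D_i(t)=f$. Moreover
$C_i(t)=eC_i(t)f_i$ and $D_i(t)=e_iD_i(t)f$.

Call $(a,b)\in e\fM e\times f\fM f$ \emph{admissible} if $e_iau_i=u_ibf_i$ for
$i=0,1$. Equivalently, $u_i^\dg au_i=f_ibf_i$, so admissibility is preserved under
adjoints. For an admissible pair the right side of~\eqref{eq:ultra} vanishes. So
does the left side, which means that
\begin{equation}\label{eq:cp}
 a=\sum_iC_i(t)\,b\,C_i(t)^\dg,\qquad b=\sum_iD_i(t)^\dg a\,D_i(t)
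 \qquad(t=2^k).
\end{equation}

\emph{Step 1: admissible pairs are intertwiners.} Multiplying the first identity
in~\eqref{eq:cp} by $\tau_t$ gives
\[
 a\tau_t=C_0(t)bZ_0^\dg+tC_1(t)bZ_1^\dg .
\]
Let $t\to0$, and let $c$ be a weak$^*$ cluster point of $C_0(t)$. Since
$\tau_t\to|Z_0^\dg|$ in norm, we get
\[
 a|Z_0^\dg|=cbZ_0^\dg,\qquad Z_0=|Z_0^\dg|c .
\]
The second equation says that $e_0c=u_0$. Since $c=cf_0$ is a contraction,
$c^\dg(1-e_0)c=c^\dg c-f_0\le0$, so $c=u_0$. The first equation now gives
$ae_0=e_0ae_0$. The same holds for $a^\dg$, so $a$ commutes with $e_0$. Dividing
the row by $t$ and letting $t\to\infty$ shows in the same way that $a$ commutes
with $e_1$. The adjoint argument for the columns shows that $b$ commutes with
$f_0$ and $f_1$. Therefore
\begin{equation}\label{eq:inter}
 au_i=u_ib\qquad(i=0,1).
\end{equation}
In particular, the admissible pairs form a $*$-algebra.

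From now on take $t=1$ and omit it. By~\eqref{eq:cp} for the pairs $(a,b)$,
$(a^\dg,b^\dg)$ and $(aa^\dg,bb^\dg)$,
\[
 \sum_i(aC_i-C_ib)(aC_i-C_ib)^\dg=aa^\dg-aa^\dg-aa^\dg+aa^\dg=0 .
\]
In the same way $\sum_i(aD_i-D_ib)^\dg(aD_i-D_ib)=0$. So every admissible pair
satisfies
\begin{equation}\label{eq:interCD}
 aC_i=C_ib,\qquad aD_i=D_ib .
\end{equation}

\emph{Step 2: a commutative algebra.} Direct substitution shows that
$(u_1u_0^\dg,\,u_0^\dg u_1)$ is admissible. Applying~\eqref{eq:inter} to this pair
and to its adjoint gives
\[
 u_1f_0=e_0u_1,\qquad u_0f_1=e_1u_0 .
\]
Thus $f_1f_0=u_1^\dg e_0u_1$ and $e_0e_1=u_1f_0u_1^\dg$ are self-adjoint. So $f_0$
commutes with $f_1$, and $e_0$ commutes with $e_1$. Put
\[
 g_0=u_0+u_1(1-f_0),\qquad g_1=u_1+u_0(1-f_1).
\]
These relations give
\[
 g_i^\dg g_i=f,\qquad g_ig_i^\dg=e,\qquad g_if_i=u_i,\qquad g_if_j=e_jg_i
 \quad(i,j=0,1).
\]
Hence $g_0^\dg g_1$ is a unitary of $f\fM f$ that commutes with $f_0$ and $f_1$.
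Choose a maximal abelian $*$-subalgebra $\fA$ of $f\fM f$ that contains these
three elements.

For $b\in\fA$, let $a=g_0bg_0^\dg=g_1bg_1^\dg$. Then $au_i=g_ibf_i=u_ib$, so
$(a,b)$ is admissible. By~\eqref{eq:interCD}, the elements $g_0^\dg C_i$ and
$g_0^\dg D_i$ commute with $\fA$, and hence belong to $\fA$. Replace $Z$ by
$g_0^\dg Z$, which preserves~\eqref{eq:bad}. After renaming $g_0^\dg\tau g_0$,
$g_0^\dg C_i$ and $g_0^\dg D_i$, we have
\[
 Z_i=\tau C_i=D_i\sigma,\qquad \tau=f\tau f,\qquad C_i,D_i\in\fA,\qquad
 \sum_i|C_i|^2=\sum_i|D_i|^2=f .
\]
Since $D_0$ and $D_1$ commute, it follows that
\begin{equation}\label{eq:FP}
 D_1\tau C_0=D_1D_0\sigma=D_0\tau C_1 .
\end{equation}

\emph{Step 3: a common block decomposition.} Give the complex projective line the
metric $\min_{|\omega|=1}\|c-\omega d\|$, where $c,d\in\C^2$ are unit vectors. Let
$P$ and $P'$ be the spectral measures of $[D_0:D_1]$ and $[C_0:C_1]$ on this
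space. If a Borel set $\Omega'$ lies within distance $\varepsilon$ of $[c]$,
functional calculus gives a unitary $\omega'\in\fA$ with
\begin{equation}\label{eq:approx}
 \|(C_i-c_i\omega')P'(\Omega')\|\le\varepsilon\qquad(i=0,1).
\end{equation}
Likewise there is a unitary $\omega\in\fA$ for $D_i$ and $P(\Omega)$, if $\Omega$
lies within $\varepsilon$ of $[d]$. For $x=P(\Omega)\tau P'(\Omega')$,
equation~\eqref{eq:FP} gives $D_1xC_0=D_0xC_1$. Therefore
\[
 |d_1c_0-d_0c_1|\,\|x\|_r\le4\varepsilon\|x\|_r .
\]
On a pair of disjoint compact sets, $|d_1c_0-d_0c_1|$ is bounded away from zero.
Subdividing both sets finely shows that $P(\Omega)\tau P'(\Omega')=0$ for disjoint
compact $\Omega,\Omega'$. By increasing limits, the same holds for disjoint
$\sigma$-compact sets.

Fix $\varepsilon>0$, and cover the projective line by finitely many open balls of
radius $\varepsilon$. Successive differences give a partition into
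$\sigma$-compact sets $\Omega_k$, each within $\varepsilon$ of a point
$[c^{(k)}]$. Put $P_k=P(\Omega_k)$ and $P'_k=P'(\Omega_k)$. Then
$\tau=\sum_kP_k\tau P'_k$, and so $Z_i=\sum_kP_kZ_iP'_k$. Let
$x_k=P_k\tau P'_k\omega'_k$, with $\omega'_k$ as in~\eqref{eq:approx}. We have
\[
 \|P_kZ_iP'_k-c^{(k)}_ix_k\|_r\le\varepsilon\|x_k\|_r,\qquad
 \sum_k\|x_k\|_r^r=\|\tau\|_r^r .
\]

\emph{Step 4: compression to scalars.} Choose a functional $\ell_k$ of norm at
most one on $L_r(\fM)$ with $\ell_k(x_k)=\|x_k\|_r$, and put
$z_k=(\id\otimes\ell_k)(P_kZP'_k)\in V$. As in Proposition~\ref{prop:forest},
duality gives $\|z_k\|_r\le\|P_kZP'_k\|_r$. Moreover,
\[
 |\varphi_i(z_k)|=|\ell_k(P_kZ_iP'_k)|\ge\|P_kZ_iP'_k\|_r-2\varepsilon\|x_k\|_r .
\]
Since $\sum_{k,i}\|P_kZ_iP'_k\|_r^r=1$, Minkowski's inequality, the hypothesis on
$V$ and pinching give
\[
 1-4\varepsilon\|\tau\|_r\le\Big(\sum_{k,i}|\varphi_i(z_k)|^r\Big)^{1/r}
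 \le\Big(\sum_k\|z_k\|_r^r\Big)^{1/r}\le\|Z\|_r\le\lambda^{1/r}.
\]
This is impossible for small $\varepsilon$, because $\lambda<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Rescale so that $\lambda_0=\lambda_1=1$. For $q<2$, the hypothesis makes $K_0,K_1$
linearly independent. Apply Proposition~\ref{prop:two} with $r=q$ to their span
and its coordinate functionals.

For $q>2$, let $r=q/(q-1)$, and let $V$ consist of all matrices of the size of
$K_0$. By duality, the functionals $\varphi_i(z)=\Tr K_i^\dg z$ satisfy the
hypothesis of the proposition. For $T=\sum_iK_i\otimes Y_i$ and every $Z$,
H\"older's inequality then gives
\[
 |\Tr T^\dg Z|\le\sum_i\|Y_i\|_q\|Z_i\|_r
 \le\big(\|Y_0\|_q^q+\|Y_1\|_q^q\big)^{1/q}\|Z\|_r .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:qubit}
Every completely positive map $\Phi:\Mat_2\to\Mat_d$ satisfies the basis
bound~\eqref{eq:basis}, in every input basis and for every
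$\alpha\in[\frac12,\infty)\setminus\{1\}$. Consequently, at every channel
$\A:\Mat_2\to\Mat_d$, the quantity $S^{\min}_\alpha$ is strongly additive for
$\frac12\le\alpha\le\infty$, and $\chi_\alpha$ is strongly additive for
$\frac12\le\alpha<\infty$.
\end{theorem}

\begin{proof}
Put $q=2\alpha$, $\nu=\nu_\alpha(\Phi)$ and $y_i=\|Y_i\|_q$. By continuity and
scaling, we may assume that $\alpha>\frac12$, $y_0,y_1>0$ and $y_0^2+y_1^2=1$. If
$\nu=0$ there is nothing to prove. For $q>2$, Jensen's inequality with weights
$y_i^2$ gives
\[
 \|K(x)\|_q^q\le\nu^{q/2}\big(|x_0|^2+|x_1|^2\big)^{q/2}
 \le\nu^{q/2}\sum_iy_i^{2-q}|x_i|^q\qquad(x\in\C^2).
\]
Theorem~\ref{thm:two} yields
$\|\sum_iK_i\otimes Y_i\|_q^q\le\nu^{q/2}\sum_iy_i^2=\nu^{q/2}$. For $q<2$ every
inequality reverses. This proves~\eqref{eq:basis}. Now apply
Lemma~\ref{lem:criterion} to $\A$ and to the maps $\A_\sigma$. The remaining
orders follow by continuity and (F1).
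\end{proof}

At $\alpha=1$ this recovers the Holevo additivity theorem of Zhen and
Wang~\cite{ZW} for qubit inputs. The orders above one control decoding at rates
above capacity.

\begin{corollary}
Let $\A$ have a qubit input, or satisfy~\eqref{eq:cov} with a resonance graph that
is a forest. Let $p_n(R)$ be the largest average success probability of a code
with at least $2^{nR}$ messages for $n$ uses of $\A$, with entangled codewords
allowed. Then, for $R>0$,
\[
 \lim_{n\to\infty}-\frac1n\log p_n(R)
 =\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(R-\chi_\alpha(\A)\big).
\]
This exponent is positive for $R>\Cchi(\A)$.
\end{corollary}

\begin{proof}
For every $\alpha>1$, the bound
$-\log p_n(R)\ge\frac{\alpha-1}{\alpha}\big(nR-\chi_\alpha(\A^{\otimes n})\big)$
holds~\cite{WWY,MO}. By Theorems~\ref{thm:main} and~\ref{thm:qubit},
$\chi_\alpha(\A^{\otimes n})=n\chi_\alpha(\A)$. Product codewords attain the
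stated exponent~\cite{MO}, and (F1) gives its positivity.
\end{proof}

\section{Strong additivity for Werner--Holevo channels}

The Werner--Holevo channel is $\W(\rho)=(I\Tr\rho-\rho^{\mathsf T})/(d-1)$, where
$d\ge2$. It satisfies $\W(U\rho U^\dg)=\bar U\W(\rho)\bar U^\dg$ for all unitaries
$U$. For $d=3$, $\epsilon_j=2^j$ and $H_B=-H_A$, its resonance graph is a single
hexagon. In this dimension $S^{\min}_\alpha$ is not additive on $\W\otimes\W$ for
$\alpha>4.79$~\cite{WH}. By (F3), $\chi_\alpha$ equals the logarithm of the output
dimension minus $S^{\min}_\alpha$, for both $\W$ and $\W\otimes\W$. So
$\chi_\alpha$ is not additive either. Parts (b) and (c) of
Theorem~\ref{thm:main} therefore fail if one cycle is allowed.

At small orders, additivity is known for products of Werner--Holevo
channels~\cite{MY,AlickiFannes}. With an arbitrary partner it is known at
$\alpha=2$~\cite{KR}, and at $\alpha=1$ for $d=3$~\cite{ZW}. The basis bound gives
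a short proof for all dimensions and all partners.

\begin{theorem}\label{thm:WH}
For every $d\ge2$ and $1\le\alpha\le2$, both $S^{\min}_\alpha$ and $\chi_\alpha$
are strongly additive at $\W$. In particular, so is $\Cchi$.
\end{theorem}

\begin{proof}
Every pure input gives $d-1$ equal nonzero output eigenvalues, so
$\nu_\alpha(\W)=(d-1)^{1/\alpha-1}$. Fix a factorization of $\W$, and numbers
$y_j>0$ with $\sum_jy_j^2=1$. Consider the linear map
$\Lambda(X)=\sum_jy_jK_j\otimes X_j$ on tuples $X$ of square matrices, with the
norms $\|X\|_{(q)}=(\sum_jy_j^2\|X_j\|_q^q)^{1/q}$. Since
$\Tr K_jK_k^\dg=\delta_{jk}$, we have $\|\Lambda(X)\|_2=\|X\|_{(2)}$.

Let $\omega$ be the block matrix $(y_jy_kX_jX_k^\dg)$, and put
$\omega_0=\sum_jy_j^2X_jX_j^\dg$. Then
$\Lambda(X)\Lambda(X)^\dg=(I\otimes\omega_0-\omega^\Gamma)/(d-1)$, where
$\omega^\Gamma$ is the partial transpose on the block index. Both $\|\omega_0\|_2$
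and $\|\omega\|_2=\|\sum_jy_j^2X_j^\dg X_j\|_2$ are at most
$\sum_jy_j^2\|X_j\|_4^2\le\|X\|_{(4)}^2$. Hence
\[
 \|\Lambda(X)\|_4^4=\frac{(d-2)\|\omega_0\|_2^2+\|\omega\|_2^2}{(d-1)^2}
 \le\frac{\|X\|_{(4)}^4}{d-1}.
\]
The norms $\|\cdot\|_{(q)}$ are the $L_q$ norms of the trace
$\sum_jy_j^2\Tr X_j$. The noncommutative Riesz--Thorin theorem~\cite{PX} therefore
gives
\[
 \|\Lambda(X)\|_q\le(d-1)^{1/q-1/2}\|X\|_{(q)}\qquad(2\le q\le4).
\]
Given nonzero $Y_j$ with $\sum_j\|Y_j\|_q^2=1$, take $y_j=\|Y_j\|_q$ and
$X_j=Y_j/y_j$. With $q=2\alpha$, this proves the basis bound for $1<\alpha\le2$.
By (F3) we may take $\sigma=I/d$ in~\eqref{eq:defs}. Apply
Lemma~\ref{lem:criterion}, and let $\alpha\downarrow1$.
\end{proof}

\section{Discussions}

The hypotheses of Theorem~\ref{thm:forest} are sharp in two respects. First,
\eqref{eq:entropy} holds for all coefficients only on forests. On a cycle, take
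all $K_e$ and $Y_e$ to be numbers of modulus one, and set the other coefficients
to zero. The inequality would make the entropy independent of the total phase
around the cycle. But as a function of that phase, the entropy is not smooth where
an eigenvalue vanishes.

Second, the range $q\ge1$ cannot be enlarged. For $0<q<1$, take
\[
 T=\begin{pmatrix}Y_1&Y_2\\0&Y_3\end{pmatrix},\qquad
 Y_1=\operatorname{diag}(\varepsilon,0),\quad Y_2=I_2,\quad
 Y_3=\operatorname{diag}(0,\varepsilon).
\]
Then $\|T\|_q^q=2+O(\varepsilon^2)$. For the matrix of block norms, the same
quantity is at least $2+c\,\varepsilon^{2q}$ with $c>0$. So the lower bound on
$\|T\|_q$ fails. We do not know whether additivity itself fails for acyclic or
qubit-input channels when $\alpha<1/2$.

Our answer to Wu's question on Hamiltonian covariance is a sufficient condition,
not a classification. Equally spaced levels generally produce cycles in the
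resonance graph, and we do not settle that case. We also do not determine the
smallest dimension in which entangled codewords can help. Theorem~\ref{thm:WH}
suggests an intermediate problem: is $\Cchi$ strongly additive at every channel
that is covariant under all diagonal unitaries of the input, with an arbitrary
representation at the output?

\begin{thebibliography}{99}\small
\bibitem{Holevo} A.~S. Holevo, IEEE Trans. Inf. Theory \textbf{44}, 269 (1998).
\bibitem{SW} B.~Schumacher and M.~D. Westmoreland, Phys. Rev. A \textbf{56}, 131
(1997).
\bibitem{Hastings} M.~B. Hastings, Nature Phys. \textbf{5}, 255 (2009).
\bibitem{Fang5} K.~Fang, Holevo nonadditivity: a five-qubit needle in a haystack,
arXiv:2612.21033.
\bibitem{CLW} H.-C. Cheng, B.~Lovitz and P.~Wu, Low dimensional constructions to
superadditivity of classical communication over quantum channels,
arXiv:2612.22733.
\bibitem{Shor} P.~W. Shor, J. Math. Phys. \textbf{43}, 4334 (2002).
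\bibitem{KingUnital} C.~King, J. Math. Phys. \textbf{43}, 4641 (2002).
\bibitem{KingDepol} C.~King, IEEE Trans. Inf. Theory \textbf{49}, 221 (2003).
\bibitem{Tang} Z.~Tang, C.~Zhu, G.~Bai and X.~Wang, Classical capacity and
entanglement cost of the amplitude damping channel, arXiv:2609.28592.
\bibitem{FangGAD} K.~Fang, The classical capacity of generalized amplitude-damping
channels and its strong-converse exponent, arXiv:2609.14621.
\bibitem{OpenAI} OpenAI, Classical capacity and entropy inequalities for
generalized amplitude damping, preprint (2026).
\bibitem{Kitamura} K.~Kitamura, Lean proof of strong Holevo additivity for qubit
channels, GitHub repository (2026).
\bibitem{Wu} P.~Wu, Classical communication over quantum channels: does
entanglement help in nature?, arXiv:2610.40585.
\bibitem{Goel} D.~Goel, One local qubit forces universal additivity and
single-letter classical capacities, Zenodo (2026).
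\bibitem{AF} G.~Adesso and K.~Fang, Entanglement cost of all qubit--qudit states,
arXiv:2612.26557.
\bibitem{ZW} G.~Zhen and X.~Wang, Strong additivity of minimum output von Neumann
entropy for all qubit-input channels, arXiv:2612.35180.
\bibitem{KingConj} C.~King, J. Math. Phys. \textbf{43}, 1247 (2002).
\bibitem{AudNotes} K.~M.~R. Audenaert, J. Phys.: Conf. Ser. \textbf{104}, 012001
(2008).
\bibitem{KK} C.~King and N.~Koldan, J. Math. Phys. \textbf{47}, 042106 (2006).
\bibitem{WuRenyi} P.~Wu, Additivity of minimum output R\'enyi entropy for qubit
channels, manuscript (2026).
\bibitem{Pullagurla} A.~R. Pullagurla, Sandwiched norm multiplicativity,
$\mathbb Z_2$-covariant R\'enyi capacities, and strong-converse exponents for
rank-one-reset channels, with Schur-weighted Schatten compression and a scalar
$3\times3$ support-graph classification, Zenodo (2026).
\bibitem{Das} S.~Das, Classical capacity of quantum channels: optimal signals and
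regularization, arXiv:2612.29236.
\bibitem{SWopt} B.~Schumacher and M.~D. Westmoreland, Phys. Rev. A \textbf{63},
022308 (2001).
\bibitem{WWY} M.~M. Wilde, A.~Winter and D.~Yang, Commun. Math. Phys.
\textbf{331}, 593 (2014).
\bibitem{MO} M.~Mosonyi and T.~Ogawa, Commun. Math. Phys. \textbf{355}, 373
(2017).
\bibitem{HT} M.~Hayashi and M.~Tomamichel, J. Math. Phys. \textbf{57}, 102201
(2016).
\bibitem{FL} R.~L. Frank and E.~H. Lieb, J. Math. Phys. \textbf{54}, 122201
(2013).
\bibitem{McCarthy} C.~A. McCarthy, $c_p$, Israel J. Math. \textbf{5}, 249 (1967).
\bibitem{ESC} D.~Ebler, S.~Salek and G.~Chiribella, Phys. Rev. Lett.
\textbf{120}, 120502 (2018).
\bibitem{Heinavaara} O.~Hein\"avaara, Tracial joint spectral measures, Invent.
Math. \textbf{239} (2025).
\bibitem{Raynaud} Y.~Raynaud, On ultrapowers of non commutative $L_p$ spaces,
J. Operator Theory \textbf{48}, 41 (2002).
\bibitem{PX} G.~Pisier and Q.~Xu, Non-commutative $L^p$-spaces, in \emph{Handbook
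of the Geometry of Banach Spaces}, Vol.~2, North-Holland (2003).
\bibitem{WH} R.~F. Werner and A.~S. Holevo, J. Math. Phys. \textbf{43}, 4353
(2002).
\bibitem{MY} K.~Matsumoto and F.~Yura, J. Phys. A \textbf{37}, L167 (2004).
\bibitem{AlickiFannes} R.~Alicki and M.~Fannes, Open Syst. Inf. Dyn.
\textbf{11}, 339 (2004).
\bibitem{KR} C.~King and M.~B. Ruskai, Comments on multiplicativity of maximal
$p$-norms when $p=2$, Quantum Inf. Comput. \textbf{4}, 500 (2004).
\end{thebibliography}
\end{document}
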